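# A Simple Deterministic Approximation Algorithm for k-Line Center

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P$ be a set of $n$ points in $\mathbb{R}^d$, and let $w^*$ be the smallest radius for which $k$ congruent cylinders cover $P$. Agarwal, Procopiuc, and Varadarajan showed that, for fixed $k$, $d$, and $\varepsilon>0$, a cover by $k$ cylinders of radius at most $(1+\varepsilon)w^*$ can be found in $O(n\log n)$ expected time. We give a short proof of their theorem, with a deterministic algorithm. A change to one step lowers the running time to $O(n)$. As in their paper, the model is a real RAM on which instances of constant size can be solved exactly.

The proof has two parts. First, any rough cover of $P$ by $2k$ cylinders yields, in linear time, a "certificate" of constant size. Its correctness comes down to the fact that among $k+1$ covered points, two share a cylinder. Second, the rough cover is obtained by solving the two halves of $P$ recursively. No sampling, re-weighting, $\varepsilon$-nets, or VC-dimension bounds are needed.

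## 1 Introduction

**Problem statement and motivation.** The *$k$-line center* problem asks for $k$ lines that minimize the largest distance from a point of a given set $P\subset\mathbb{R}^d$ to its nearest line. Equivalently, $P$ is to be covered by $k$ cylinders of the smallest possible common radius $w^*$. This is the case of projective clustering in which each cluster is fitted by a line. When $k$ is part of the input, even deciding whether $w^*=0$ is NP-complete in the plane [14]. We therefore fix $k$, $d$, and $\varepsilon>0$, and look for a cover of radius at most $(1+\varepsilon)w^*$.

**Previous results.** Agarwal, Procopiuc, and Varadarajan [4] solved this problem in $O(n\log n)$ expected time. They first prove that $P$ has a *certificate* of size $k^{O(k)}/\varepsilon^{O(d+k)}$. This is a subset such that any $k$ congruent cylinders covering it will cover $P$ after a slight enlargement. The proof reduces the question to intervals on a line, where it uses an induction with two families of subproblems and a case analysis on the lengths of the intervals. The reduction starts from an optimal cover of $P$, so their algorithm never builds the certificate. It relies instead on Clarkson's iterated re-weighting [8], analyzed through $\varepsilon$-nets [13] and the VC-dimension of unions of cylinders.

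Later work gave shorter certificate constructions for intervals and balls. Har-Peled [11] (see also the survey [2]) recurses with parameter $k-1$ inside the cells of a grid. Charikar and Waingarten [6] give a simple construction on the line, with expansion factor 3 and size polylogarithmic in $n$.

A rough cover can take the place of the optimal one in such constructions, but finding one has required a separate algorithm. Agarwal and Procopiuc [3] compute a cover by $O(k\log k)$ cylinders in $O(dnk^3\log^4 n)$ time. For $k=d=2$, Chung, Maheshwari, and Smid [7] recently obtained a certificate of size $O(1/\varepsilon^2)$ and a $(1+\varepsilon)$-approximation, both in time linear in $n$. Their rough cover comes from a planar argument involving anchor pairs, common tangents, and a binary search.

**Our results and techniques.** We prove the theorem of [4] for all fixed $k$, $d$, and $\varepsilon$, with a worst-case time bound (Theorem 4.2). We then improve the bound to $O(n)$ (Theorem 4.3). We are not aware of an earlier linear bound for general $k$ and $d$. Two observations account for the simplification.

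The first is that the rough cover needs no algorithm of its own. Approximate solutions for the two halves of $P$ together cover $P$ by $2k$ cylinders of radius at most $2w^*$, which is enough to build a certificate. Errors do not accumulate, because each recursive call builds its certificate afresh from its whole input. This replaces the entire probabilistic part of [4].

The second is that the certificate can be verified one point at a time. For each $p\in P$ we retain $k+1$ points such that, roughly speaking, *any two* of them force $p$ to lie near every cylinder containing both. The pigeonhole principle then replaces the case analysis.

Several ingredients are borrowed. The notion of a certificate and the grid in the cross-section of a cylinder come from [4]. Our subdivision of the line is a form of the recursion in [11], and for $k=2$ it is the set used in [7]. Feldman and Schulman [9] combine nested, shrinking neighborhoods with the pigeonhole principle for weighted clustering. Divide-and-conquer clustering [10] and building a small subset from a rough solution [12] are standard techniques. Our recursion is a relative of merge-and-reduce [1]. That scheme passes subsets rather than solutions up the recursion, and must therefore control an error that compounds from level to level.

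Section 2 fixes notation, Section 3 constructs the certificates, and Section 4 gives the algorithm.

## 2 Preliminaries

We assume that $d\ge2$, since $w^*=0$ when $d=1$, and that $\varepsilon\le1/3$, since decreasing $\varepsilon$ only strengthens the results. Unless stated otherwise, constants in $O(\cdot)$ depend on $k$, $d$, and $\varepsilon$.

For a finite point set $P$ and a finite set $L$ of lines, let

$$\mathrm{cost}(P,L)=\max_{p\in P}\,\min_{\ell\in L}\, d(p,\ell).$$

This is the smallest common radius at which the cylinders with axes in $L$ cover $P$. Let $w^*(P)$ be the minimum cost over sets of at most $k$ lines, and call a set attaining it *optimal* for $P$. Note that $w^*(S)\le w^*(P)$ whenever $S\subseteq P$.

As in [4], we work on a real RAM on which an optimal set of lines for $O(1)$ points can be found by brute force in $O(1)$ time. Such an instance is a semialgebraic optimization problem of constant size [5]. This is our only subroutine.

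**Definition 2.1** A subset $Q\subseteq P$ is an *$(\varepsilon,k)$-certificate* for $P$ if $\mathrm{cost}(P,L)\le(1+\varepsilon)\,\mathrm{cost}(Q,L)$ for every set $L$ of at most $k$ lines.

**Definition 2.2** A real number $x$ is *$\delta$-spanned* by two reals $a$ and $a'$ if it lies within distance $\delta|a-a'|$ of the interval with endpoints $a$ and $a'$. Equivalently, $x=\alpha a+\beta a'$ for some $\alpha,\beta$ with $\alpha+\beta=1$ and $|\alpha|+|\beta|\le1+2\delta$.

We need one geometric inequality. For a line $\ell$, points $u,v\in\mathbb{R}^d$, and reals with $\alpha+\beta=1$,

$$d(\alpha u+\beta v,\ell)\le|\alpha|\,d(u,\ell)+|\beta|\,d(v,\ell).\tag{1}$$

To see this, place the origin on $\ell$. The distance to $\ell$ is then the norm of the projection onto $\ell^\perp$, and (1) is the triangle inequality.

## 3 Construction of Small Certificates

Throughout, let

$$\delta=\varepsilon/4,\qquad b=2+\lceil 2/\delta\rceil,\qquad g=\lceil 4\sqrt d/\delta\rceil,\qquad \mu=8k\,g^{d-1}b^{k-1}.$$

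We begin on the real line.

**Lemma 3.1** *Let $X$ be a list of $n\ge1$ reals, possibly with repetitions. In $O(n)$ time we can select at most $4b^{k-1}$ entries of $X$ with the following property. For every $x\in X$ there are selected entries $a_0,\dots,a_k$, not necessarily distinct, such that $x$ is $\delta$-spanned by $a_i$ and $a_j$ whenever $i\ne j$.*

**Proof:** Select a smallest and a largest entry of $X$, and let $\Delta$ be their difference. If $k>1$, also cut the interval between them into $b$ pieces of length $\Delta/b$, assign each entry to one piece containing it, and recurse with parameter $k-1$ on each nonempty piece. This selects at most $2(1+b+\dots+b^{k-1})\le4b^{k-1}$ entries, and each of the $k$ levels takes $O(n)$ time.

We prove the property by induction on $k$. For $k=1$, take the two extreme entries. For $k>1$, let $a_1,\dots,a_k$ be the entries given by induction in the piece of $x$, and let $a_0$ be the extreme entry of $X$ farther from $x$. For every $j\ge1$,

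$$|x-a_j|\le\frac{\Delta}{b}\qquad\text{and}\qquad|a_0-a_j|\ge\frac{\Delta}{2}-\frac{\Delta}{b}\ge\frac{\Delta}{\delta b}.$$

Hence $|x-a_j|\le\delta|a_0-a_j|$, so $x$ is $\delta$-spanned by $a_0$ and $a_j$. □

In $\mathbb{R}^d$, we use a rough cover to split the points into thin bundles, and apply Lemma 3.1 along each bundle.

**Lemma 3.2** *Given a set $P$ of $n$ points in $\mathbb{R}^d$ and a set $H$ of at most $2k$ lines with $\mathrm{cost}(P,H)\le2w^*(P)$, we can compute an $(\varepsilon,k)$-certificate for $P$ of size at most $\mu$ in $O(n)$ time.*

**Proof:** Let $\rho=\mathrm{cost}(P,H)$, and assign each point to a nearest line of $H$. For each $h\in H$, choose orthonormal coordinates $(t,y)\in\mathbb{R}\times\mathbb{R}^{d-1}$ in which $h$ is the $t$-axis. The points assigned to $h$ have $y\in[-\rho,\rho]^{d-1}$. Cut this cube into $g^{d-1}$ equal cells, each of diameter at most $2\rho\sqrt d/g\le\delta\rho/2$, and assign each of these points to one cell containing its $y$-coordinate. The points assigned to the same line and cell form a *bundle*.

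Apply Lemma 3.1 to the $t$-coordinates of each nonempty bundle, and let $Q$ consist of the points selected. There are at most $2kg^{d-1}$ bundles, so $|Q|\le\mu$. The construction takes $O(n)$ time.

Now let $L$ be any set of at most $k$ lines. Put $r=\mathrm{cost}(Q,L)$ and $R=\mathrm{cost}(P,L)$. Since $R\ge w^*(P)\ge\rho/2$, every cell has diameter at most $\delta R$.

Let $p\in P$ be a point at distance $R$ from its nearest line in $L$. Lemma 3.1 gives points $q_0,\dots,q_k\in Q$ in the bundle of $p$ such that $t(p)$ is $\delta$-spanned by $t(q_i)$ and $t(q_j)$ whenever $i\ne j$. By the pigeonhole principle, there are indices $i\ne j$ for which $q_i$ and $q_j$ are within distance $r$ of the same line $\ell\in L$. Move these two points sideways to

$$u=(t(q_i),\,y(p))\qquad\text{and}\qquad v=(t(q_j),\,y(p)).$$

Each moves by at most $\delta R$, so $u$ and $v$ are within distance $r+\delta R$ of $\ell$. Moreover, $p=\alpha u+\beta v$ with $\alpha+\beta=1$ and $|\alpha|+|\beta|\le1+2\delta$. By (1),

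$$R\le d(p,\ell)\le(1+2\delta)(r+\delta R).$$

Since $1/(1+2\delta)\ge1-2\delta$, this gives $r\ge(1-3\delta)R$. Finally, $(1+\varepsilon)(1-3\delta)=1+\varepsilon(1-3\varepsilon)/4\ge1$, so $R\le(1+\varepsilon)r$. □

## 4 The Algorithm

The procedure $\mathrm{Cover}(P)$ returns a set of at most $k$ lines. If $n=|P|\le4\mu$, it returns an optimal set, found by brute force. Otherwise it performs three steps.

1. Split $P$ arbitrarily into sets $P_1$ and $P_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $H=\mathrm{Cover}(P_1)\cup\mathrm{Cover}(P_2)$.
2. Apply Lemma 3.2 to $P$ and $H$ to obtain a certificate $Q$.
3. Return an optimal set $L$ of lines for $Q$, found by brute force.

The same $\varepsilon$ is used at every level of the recursion.

**Lemma 4.1** *The set $L=\mathrm{Cover}(P)$ satisfies $\mathrm{cost}(P,L)\le(1+\varepsilon)w^*(P)$.*

**Proof:** We use induction on $n$. The claim is clear for $n\le4\mu$. Otherwise, $H$ has at most $2k$ lines, and by induction

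$$\mathrm{cost}(P,H)\le(1+\varepsilon)\max\{w^*(P_1),w^*(P_2)\}\le2w^*(P).$$

So Lemma 3.2 applies, and $Q$ is an $(\varepsilon,k)$-certificate for $P$. Therefore

$$\mathrm{cost}(P,L)\le(1+\varepsilon)\,\mathrm{cost}(Q,L)=(1+\varepsilon)w^*(Q)\le(1+\varepsilon)w^*(P).\qquad\square$$

Step 2 takes $O(n)$ time, and Step 3 takes $O(1)$ time because $|Q|\le\mu$. The running time thus obeys $T(n)\le T(\lfloor n/2\rfloor)+T(\lceil n/2\rceil)+O(n)$, which gives $T(n)=O(n\log n)$. One more pass over $P$ computes the radius $\mathrm{cost}(P,L)$, and we repeat a line if $L$ has fewer than $k$. This completes the proof of the main theorem of [4].

**Theorem 4.2** *Fix $k\ge1$, $d\ge1$, and $\varepsilon>0$. Given a set $P$ of $n$ points in $\mathbb{R}^d$, a cover of $P$ by $k$ cylinders of radius at most $(1+\varepsilon)w^*(P)$ can be computed deterministically in $O(n\log n)$ time in the model of Section 2. The hidden constant depends only on $k$, $d$, and $\varepsilon$.*

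The logarithmic factor arises from making two recursive calls, and one call turns out to be enough.

**Theorem 4.3** *The running time in Theorem 4.2 can be reduced to $O(n)$. For $\varepsilon\le1/3$, an $(\varepsilon,k)$-certificate for $P$ of size at most $\mu$ can be computed within the same bound.*

**Proof:** Replace Step 1 by the following.

> 1′. Split $P$ arbitrarily into groups of between $2\mu$ and $4\mu$ points. For each group $G$, find an optimal set of lines by brute force, and use it in Lemma 3.2 to obtain a certificate $Q_G$ for $G$. Let $P'=\bigcup_G Q_G$ and $H=\mathrm{Cover}(P')$.

The cost of a union of point sets is the maximum of their costs, so $P'$ is an $(\varepsilon,k)$-certificate for $P$. Also, $|P'|\le n/2$. By induction,

$$\mathrm{cost}(P,H)\le(1+\varepsilon)\,\mathrm{cost}(P',H)\le(1+\varepsilon)^2w^*(P')\le2w^*(P),$$

where we used $\varepsilon\le1/3$. The rest of the proof of Lemma 4.1 is unchanged. Each group takes $O(1)$ time, so $T(n)\le T(\lfloor n/2\rfloor)+O(n)$ and $T(n)=O(n)$. To obtain the certificate, apply Lemma 3.2 to $P$ and the output lines. □

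The certificate size satisfies $\mu\le8k\,(17\sqrt d/\varepsilon)^{d-1}(9/\varepsilon)^{k-1}$. For fixed $d$ this is $2^{O(k)}/\varepsilon^{d+k-2}$, which avoids the factor $k^{O(k)}$ in [4] and agrees with the $O(1/\varepsilon^2)$ bound of [7] when $k=d=2$. The constant in the running time is large because of the brute-force calls, and we have made no attempt to minimize it. For small $\varepsilon$, it is better to run the recursion with accuracy $1/3$, take its output as $H$, and perform Steps 2 and 3 once more with the desired $\varepsilon$. Only one brute-force call then depends on $\varepsilon$.
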